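# Inexact Douglas–Rachford splitting methods for absolute value equations that need not be solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Douglas–Rachford splitting method of Chen, Yu and Han for the absolute value equation (AVE) $Ax-|x|=b$ is analysed for an arbitrary right-hand side. We assume either that $\|A^{-1}\|_2\le1$, with any symmetric positive definite preconditioner, or that $A^{-1}$ is nonexpansive in some absolute norm, with no preconditioner. There is then a positive threshold for the relative error tolerance, independent of $b$ and of the starting point, below which the iterates converge R-linearly if the AVE is solvable and tend to infinity at linear speed if it is not. This answers an open problem of those authors. The threshold is not explicit, and an example shows that it must depend on $A$. Under the same assumptions, a variant with a constant step size and an extrapolated error criterion makes the residuals converge R-linearly to a residual of least norm, for every $b$.

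*Keywords:* absolute value equation; Douglas–Rachford splitting method; relative error; inconsistent problem; linear convergence; Lyapunov function.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we study the absolute value equation (AVE)
$$e(x):=Ax-|x|-b=0, \tag{1.1}$$
in which $|x|$ is taken componentwise. Its solution set is denoted by $S^*$. AVE (1.1) has exactly one solution if $\|A^{-1}\|_2<1$ (Mangasarian & Meyer, 2006) or if $\varrho(|A^{-1}|)<1$ (Rohn *et al.*, 2014). On the boundary of either condition, $S^*$ may be empty for one $b$ and infinite for another.

Building on He (1999), Chen *et al.* (2023) proposed a Douglas–Rachford splitting (DRs) method for AVE (1.1). For $\gamma\in(0,2)$ and a symmetric positive definite (SPD) matrix $G$, it takes $x^{k+1}$ to be an approximate zero of
$$\Theta_k(x)=2A(x-x^k)+\gamma\rho_kG^{-1}e(x^k), \tag{1.2}$$
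in the sense that
$$\|\Theta_k(x^{k+1})\|_2\le\alpha_k\|e(x^k)\|_2. \tag{1.3}$$
Their main result (Theorem 4.8 there) is global linear convergence when $\|A^{-1}\|_2\le1$, $S^*\ne\emptyset$ and
$$\alpha_k\le\frac{(1-\delta)\gamma(2-\gamma)\rho_k}{4\mu\|A^{\mathrm T}G\|_2+2\gamma\rho_k+\lambda_{\max}(G)}. \tag{1.4}$$
Here $\delta\in(0,1)$, and $\mu$ comes from an error bound $\operatorname{dist}(x,S^*)\le\mu\|e(x)\|_2$ on a ball, so it is undefined when $S^*=\emptyset$. Their Problem 4.9 asks whether the exact and inexact iterates tend to infinity when $\|A^{-1}\|_2=1$ and $S^*=\emptyset$. Related methods for solvable generalized AVEs were studied by Yu *et al.* (2021) and Xie *et al.* (2024).

For *exact* iterations with a *constant* step size, much follows from fixed-point theory. Divergence in the absence of fixed points goes back to Pazy (1971) and Baillon *et al.* (1978). Kohlberg (1980) showed that a piecewise affine nonexpansive mapping has an invariant half-line. Combined with the convergence theorem of Ishikawa (1976), the results of Lins (2022, Theorem 4.2 and Lemma 4.5) show that the exact orbits of an averaged mapping of this kind approach such a half-line R-linearly. Results of the same type hold for Markov decision problems (Schweitzer & Federgruen, 1979) and for nondegenerate infeasible linear programs (Applegate *et al.*, 2021). For linear rates obtained from Hoffman bounds in the solvable case, see van Treek *et al.* (2025).

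These results cover neither (1.3) nor the adaptive step $\rho_k$. If $S^*=\emptyset$, the errors allowed by (1.3) need not tend to zero, and they may be much larger than the asymptotic displacement of the exact method.

The purpose of this paper is to remove the assumption $S^*\ne\emptyset$ from the theory of the inexact method and to weaken the assumption on $A$. Suppose that $\|A^{-1}\|_2\le1$, or that $G=I$ and $A^{-1}$ is nonexpansive in an absolute norm. Our results are as follows.

(i) There is an $\bar\alpha>0$, independent of $b$ and $x^0$, such that if $\limsup\alpha_k<\bar\alpha$, then $\{x^k\}$ converges R-linearly to a solution when $S^*\ne\emptyset$, and $\liminf\|x^k\|_2/k>0$ when $S^*=\emptyset$ (Theorem 4.5). No threshold works for all $A$ (Example 5.2).

(ii) With a constant step and a different relative error criterion, again below such a threshold, $x^k=\hat x+kd+O(q^k)$ and $e(x^k)=v+O(q^k)$ for every $b$. Here $q<1$ does not depend on $b$, $v$ is a residual of least norm, and $d=0$ exactly when $S^*\neq\emptyset$ (Theorem 4.8).

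The threshold comes from a compactness argument and is not explicit. It need not be known if $\alpha_k\to0$, as in the experiments of Chen *et al.* (2023).

For reference, we record the method to be analysed.

**Algorithm 1.1** [Chen *et al.*, 2023; inexact DRs method] Choose $x^0$, $\gamma\in(0,2)$, an SPD matrix $G$ and tolerances $\alpha_k\ge0$. For $k=0,1,\ldots$, put $x^{k+1}=x^k$ if $e(x^k)=0$. Otherwise find $x^{k+1}$ satisfying (1.3), with
$$\rho_k=\rho(x^k),\qquad \rho(x)=\frac{\|e(x)\|_2^2}{e(x)^{\mathrm T}G^{-1}e(x)}.$$
The exact method is the case $\alpha_k\equiv0$.

Section 2 contains preliminary material. In Section 3 we construct a Lyapunov function whose Lipschitz constant does not depend on the right-hand side. The convergence theorems are proved in Section 4, Section 5 gives examples, and Section 6 concludes.

**Notation.** We write $\|\cdot\|_p$ for the $p$-norm and $\|\cdot\|$ for a general norm fixed by the context; distances and diameters below refer to the latter. The spectral radius is $\varrho(\cdot)$. The set of diagonal matrices with entries in $[-1,1]$ is $\mathcal D$. A norm $\nu$ is absolute if $\nu(|x|)=\nu(x)$; by convexity it then satisfies $\nu(Dx)\le\nu(x)$ for $D\in\mathcal D$. The *upper mean* of a sequence $\{a_k\}$ is $\limsup_N N^{-1}\sum_{k<N}a_k$. The factor implied in $O(q^k)$ may depend on the sequence.

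## 2. Preliminaries

This section introduces the mappings to be iterated and the known results that we use.

**Definition 2.1** A pair $(U,W)$ of $n\times n$ matrices is *averaged*, with respect to a norm $\|\cdot\|$ and a number $\theta\in(0,1)$, if
$$\|(U+WD)x-(1-\theta)x\|\le\theta\|x\|\qquad\forall\,x\in\mathbb R^n,\ D\in\mathcal D.$$

In Sections 2 and 3 we fix these data and, for $c\in\mathbb R^n$, put
$$T(x)=Ux+W|x|+c,\qquad R(x)=T(x)-x.$$
A *constant* is a positive number that depends only on $U$, $W$, $\theta$ and the norm. In particular, **constants do not depend on $c$**.

Since $|x|-|y|=D(x-y)$ for some $D\in\mathcal D$, we have $T=(1-\theta)I+\theta\mathcal N$ with $\mathcal N$ nonexpansive. Hence
$$\|Tx-Ty\|\le\|x-y\|,\qquad\|R(x)-R(y)\|\le2\|x-y\|,\qquad\|R(Tx)\|\le\|R(x)\|. \tag{2.1}$$

We shall often freeze the signs of some coordinates. For $s\in\{-1,0,1\}^n$ let
$$D_s=\operatorname{diag}(s),\quad P_s=I-D_s^2,\quad U_s=U+WD_s,\quad W_s=WP_s,\quad T_s(x)=U_sx+W_s|x|+c.$$
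Each pair $(U_s,W_s)$ is averaged for the same norm and $\theta$, because $D_s+P_sD\in\mathcal D$. Moreover, $T_s(x)=T(x)$ whenever $D_sx\ge0$.

**Lemma 2.2** (Hoffman, 1952) For matrices $B_1,B_2$ there is a number $\beta$ with the following property. If the polyhedron $\{z:B_1z=y,\ B_2z\ge0\}$ is nonempty and $B_2x\ge0$, then it contains a point within distance $\beta\|B_1x-y\|$ of $x$.

**Lemma 2.3** (Kohlberg, 1980) If $T:\mathbb R^n\to\mathbb R^n$ is piecewise affine and nonexpansive in some norm, then there are $p,d\in\mathbb R^n$ such that
$$T(p+td)=p+(t+1)d\qquad\forall\,t\ge0. \tag{2.2}$$

**Lemma 2.4** (Goebel & Kirk, 1983) Let $\mathcal N$ be nonexpansive on a normed space, $\theta\in(0,1)$, $x^{k+1}=(1-\theta)x^k+\theta\mathcal Nx^k$ and $n_k=\|\mathcal Nx^k-x^k\|$. Then for all $k,m\ge0$,
$$(1+m\theta)n_k\le\|\mathcal Nx^{k+m}-x^k\|+(1-\theta)^{-m}(n_k-n_{k+m}).$$

In terms of the nonincreasing step lengths $a_k=\|x^{k+1}-x^k\|=\theta n_k$, Lemma 2.4 gives
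$$\|x^{k+m}-x^k\|\ge ma_k-\theta^{-1}(1-\theta)^{-m}(a_k-a_{k+m}). \tag{2.3}$$

By (2.1) and (2.2), $\|T^mx-p-md\|\le\|x-p\|$. Thus $d=\lim T^mx/m$ for every $x$, and $d$ is unique. We call it the *drift* of $T$, and we write $d_s(c)$ for the drift of $T_s$.

**Lemma 2.5** The following statements hold.

(i) $Ud+W|d|=d$ and $\|d\|=\|R(p)\|=\min_x\|R(x)\|$.

(ii) There is a constant $C_0$ such that for all $c$, $s$, $x$ and $m\ge0$,
$$\|T_s^mx-x-m\,d_s(c)\|\le C_0\big(\|P_sx\|+\|T_sx-x\|\big). \tag{2.4}$$

*Proof.* Dividing (2.2) by $t\to\infty$ gives the first identity. The rest of (i) follows from $R(p)=d$ and $\|T^mx-x\|\le m\|R(x)\|$.

For (ii), move $p$ along the half-line until the half-line lies in one orthant $\{D_ox\ge0\}$, where $o\in\{-1,1\}^n$. Then
$$D_op\ge0,\qquad D_od\ge0,\qquad U_od=d,\qquad p+d-U_op=c.$$
Conversely, every solution $(p,d)$ of this system satisfies (2.2). By Lemma 2.2 at the point $(0,0)$, we may therefore choose $\|p\|\le C\|c\|$ with a constant $C$. This yields
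$$\|T^mx-x-md\|\le2\|x\|+2C\|c\|, \tag{2.5}$$
and one $C$ serves all the pairs $(U_s,W_s)$.

Now put $u=x-P_sx$. Since $P_su=0$,
$$T_s(u+y)-u=U_sy+W_s|y|+c',\qquad c'=T_su-u.$$
This mapping of $y$ has drift $d_s(c)$, and $\|c'\|\le\|T_sx-x\|+2\|P_sx\|$. Applying (2.5) to it at $y=P_sx$ proves (2.4). □

## 3. A Lipschitz Lyapunov function

We first bound the displacement along exact orbits, uniformly in $c$. The proof rescales a sequence of counterexamples and uses the classical idea that nonexpansive dynamics become isometric in the limit (Dafermos & Slemrod, 1973).

**Theorem 3.1** There is a constant $C_1\ge1$ such that for all $c,x,z\in\mathbb R^n$ and $k\ge1$,
$$\|R(T^kx)\|\le C_1\Big(\|R(z)\|+\frac{\|x-z\|}{k}\Big). \tag{3.1}$$

*Proof.* Write $x^i=T^ix$ and $a_i=\|R(x^i)\|$. Since $\|x^i-z\|\le\|x-z\|+i\|R(z)\|$, it suffices to find a constant $C$ with $ka_k\le C\operatorname{diam}\{x^0,\ldots,x^k\}$. Suppose there is none. Then for every integer $j\ge1$ there are a vector $c$, an orbit and a $k\geq1$ with
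$$ka_k>j\operatorname{diam}\{x^0,\ldots,x^k\}.$$

*Step 1: normalization.* Replace $k$ by an index $i\le k$ that maximizes $ia_i$. The inequality persists, and now $a_k\le a_i\le2a_k$ for $k/2\le i\le k$. Also $k>j$, because the diameter is at least $a_0\ge a_k>0$.

Divide the orbit and $c$ by $a_k$, and discard the first $\lceil k/2\rceil$ points. We obtain vectors $c^j$, orbits $\{x_j^i\}_{i\ge0}$ and integers $K_j\to\infty$. All step lengths are at most 2, and those with index $i\le K_j$ are at least 1. Moreover,
$$\Delta_j:=\operatorname{diam}\{x_j^0,\ldots,x_j^{K_j}\}=o(K_j).$$
Passing to a subsequence, assume that each of the $3^n$ sequences $\|d_s(c^j)\|$ converges in $[0,\infty]$. Fix $\eta\in(0,1)$ different from all these limits.

*Step 2: choice of a scale.* For integers $t,h\ge0$ put
$$f_j(t,h)=\|x_j^{t+h}-x_j^t\|,\qquad H_j(t)=\min\{h\ge1:f_j(t,h)\le\eta h\}.$$
Both are nonincreasing in $t$. For large $j$ we have $H_j(0)\le\lceil\Delta_j/\eta\rceil=o(K_j)$, so we can choose integers $N_j\to\infty$ with $2N_jH_j(0)\le K_j$.

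Let $t_0=0$ and $t_{i+1}=t_i+N_jH_j(t_i)$. Since $H_j(\cdot)\ge1$, there is a first $i$ with $H_j(t_{i+1})>H_j(t_i)/2$. For this $i$, summing a geometric series gives $t_{i+1}\le2N_jH_j(0)\le K_j$. Write $H_j=H_j(t_i)$ and restart the orbit at time $t_i$. Then for $0\le t\le N_jH_j$,
$$1\le f_j(t,1)\le2,\qquad f_j(t,H_j)\le\eta H_j,\qquad f_j(t,h)>\eta h\quad(1\le h\le H_j/2). \tag{3.2}$$

Suppose that $H_j$ equals a fixed $H$ for infinitely many $j$. By (2.3) and (3.2), the step length then drops by at least $\theta(1-\theta)^H(1-\eta)H$ on each of $N_j$ consecutive blocks of length $H$. This is impossible for large $j$. Hence $H_j\to\infty$.

*Step 3: a limit curve.* Let $X_j:[0,\infty)\to\mathbb R^n$ be the piecewise linear curve with $X_j(i/H_j)=x_j^i/H_j$. It is 2-Lipschitz. Along a subsequence, the functions $F_j(t,h)=\|X_j(t+h)-X_j(t)\|$ converge locally uniformly to a function $F$ that is nonincreasing in $t$. Put $\phi(h)=\lim_{t\to\infty}F(t,h)$. By (3.2),
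$$\phi(1)\le\eta,\qquad\phi(h)\ge\eta h\quad(0\le h\le1/2). \tag{3.3}$$

Choose $m_j\to\infty$ so slowly that $\sup_{t,h\le2m_j}|F_j-F|\to0$. Along a further subsequence, $X_j(m_j+t)-X_j(m_j)$ converges locally uniformly to a curve $Y(t)$, and $X_j(m_j)$ converges to some $\zeta\in[-\infty,\infty]^n$. Then
$$\|Y(t+h)-Y(t)\|=\phi(h)\qquad\forall\,t,h\ge0. \tag{3.4}$$

*Step 4: the curve has a straight piece.* Choose $t^*>0$ at which $\zeta+Y(t)$ has the largest number of nonzero coordinates, counting infinite coordinates as nonzero. Let $s$ be its sign vector at $t^*$. By continuity and maximality, the sign vector equals $s$ on a compact interval $J\subset(0,\infty)$ with $t^*$ in its interior.

For large $j$, all indices $i$ with $i/H_j-m_j\in J$ satisfy $D_sx_j^i\ge0$, and $\|P_sx_j^i\|=o(H_j)$ uniformly in these indices. On this range the orbit follows $T_s$. Hence (2.4) gives, for any two such indices $i\le i'$,
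$$\|x_j^{i'}-x_j^i-(i'-i)d_s(c^j)\|=o(H_j).$$
Dividing by $H_j$, we find that $d_s(c^j)$ converges to a vector $d^*$ and that $Y$ is affine on $J$ with derivative $d^*$. In particular, $\phi(h)=h\|d^*\|$ for small $h$.

*Step 5: convexity.* Let $h_0>0$. For $h$ near $h_0$, (3.4) gives
$$\phi(h)=\|Y(t^*+h_0)-Y(t^*+h_0-h)\|,$$
which is the norm of an affine function of $h$. Thus $\phi$ is locally convex on $(0,\infty)$ and, being continuous, convex on $[0,\infty)$. Consequently $\phi(1)\ge\|d^*\|$. By (3.3), $\eta\le\|d^*\|\le\phi(1)\le\eta$. So $\lim\|d_s(c^j)\|=\eta$, contrary to the choice of $\eta$. □

We now turn (3.1) into a one-step inequality. As is customary in converse Lyapunov theorems, the function is built from suprema along orbits. The point is the uniform Lipschitz constant.

**Theorem 3.2** There is a constant $L\ge1$ with the following property. For every $c$ such that $T$ has a fixed point, there is an $L$-Lipschitz function $V:\mathbb R^n\to[0,\infty)$ with
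$$V(Tx)\le V(x)-\|R(x)\|\qquad\forall\,x\in\mathbb R^n. \tag{3.5}$$
Moreover, for some $\epsilon>0$ that may depend on $c$,
$$V(x)\le L\|R(x)\|\qquad\text{whenever }\|R(x)\|<\epsilon. \tag{3.6}$$

*Proof.* On each closed orthant $R$ is affine, so $\|R\|$ attains a minimum there. Let $0=\ell_1<\cdots<\ell_m$, with $m\le2^n$, be the distinct minimum values, and put $\ell_{m+1}=\infty$. Define
$$\delta_i(x)=\operatorname{dist}\big(x,\{z:\|R(z)\|\le\ell_i\}\big),\qquad 1\le i\le m.$$
By (2.1) and (3.1),
$$\delta_i(Tx)\le\delta_i(x),\quad\|R(x)\|\le\ell_i+2\delta_i(x),\quad\|R(T^kx)\|\le C_1\big(\ell_i+\delta_i(x)/k\big). \tag{3.7}$$

Let $z$ minimize $\|R\|$ on an orthant containing $x$, so that $\|R(x)-R(z)\|\le2\|R(x)\|$. Apply Lemma 2.2 to the set of points of this orthant at which $R$ equals $R(z)$. The matrices involved do not depend on $c$. We obtain a constant $C_2\ge1$ such that
$$\|R(x)\|<\ell_{i+1}\quad\Longrightarrow\quad\delta_i(x)\le C_2\|R(x)\|. \tag{3.8}$$

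For $t\ge0$ and integers $k\ge0$ put
$$u_i(t)=\min\Big\{\ell_{i+1},\frac t{4C_2}\Big\},\qquad g_{i,k}(t)=\min\Big\{t+\frac{k\,u_i(t)}{8C_1},\,2t\Big\},$$
and let
$$V_i(x)=\sup_{k\ge0}g_{i,k}\big(\delta_i(T^kx)\big).$$
Each $g_{i,k}$ is concave and nondecreasing with $t\le g_{i,k}(t)\le2t$, so it is 2-Lipschitz. Hence $V_i$ is 2-Lipschitz and $\delta_i\le V_i\le2\delta_i$. Since $g_{i,k-1}\le g_{i,k}$,
$$V_i(Tx)=\sup_{k\ge1}g_{i,k-1}\big(\delta_i(T^kx)\big)\le V_i(x). \tag{3.9}$$

Write $\delta=\delta_i(x)$ and $u=u_i(\delta)$. We claim that
$$u>2C_1\ell_i\quad\Longrightarrow\quad V_i(Tx)\le V_i(x)-\frac u{32C_1}. \tag{3.10}$$
Fix $k\ge1$ and let $t=\delta_i(T^kx)\le\delta$. If $t\le\delta/4$, then
$$g_{i,k-1}(t)\le\delta/2\le V_i(x)-\delta/2\le V_i(x)-u.$$
Suppose instead that $t>\delta/4$. Then $k<2C_1\delta/u$. Indeed, otherwise (3.7) would give $\|R(T^kx)\|<u\le\ell_{i+1}$, and (3.8) would give $t\le C_2u\le\delta/4$. It follows that $ku_i(t)/(8C_1)<\delta/4<t$, so the first term attains the minimum in both $g_{i,k}(t)$ and $g_{i,k-1}(t)$. As $u_i(t)\ge u/4$,
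$$g_{i,k-1}(t)=g_{i,k}(t)-\frac{u_i(t)}{8C_1}\le V_i(x)-\frac u{32C_1}.$$
Taking the supremum over $k$ proves (3.10).

Next we show that a suitable index $i$ always exists. Let $a=\|R(x)\|>0$ and $\Gamma=\max\{4C_1,16C_2\}$. One of the $2^n$ intervals $(\Gamma^{-j-1}a,\Gamma^{-j}a]$, $1\le j\le2^n$, contains none of $\ell_1,\ldots,\ell_m$. For this $j$, choose $i$ with $\ell_i\le\Gamma^{-j-1}a$ and $\ell_{i+1}>\Gamma^{-j}a$. By (3.7), $\delta_i(x)\ge a/4$, and therefore
$$u_i(\delta_i(x))\ge\Gamma^{-j}a>2C_1\ell_i.$$

By (3.9) and (3.10), the function $V=32C_1\Gamma^{2^n}\sum_iV_i$ satisfies (3.5). It is Lipschitz with constant $L_0=2^{n+6}C_1\Gamma^{2^n}$, and $V\le L_0\delta_1$. In view of (3.8), we may take $L=C_2L_0$ and $\epsilon=\min\{1,\ell_2\}$. □

From now on $L$ is taken large enough to serve all the pairs $(U_s,W_s)$. The next theorem treats perturbed orbits, whether or not $T$ has a fixed point. Its proof passes to a moving frame, as Lins (2022, Lemma 4.5) does for exact orbits. Here, however, only the signs of the large coordinates of $d$ can be frozen.

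**Theorem 3.3** There are constants $\bar\sigma\le1/4$ and $q<1$ with the following property. Let $c$ be arbitrary, let $d$ be the drift of $T$, and let
$$x^{k+1}=T(x^k)+r^k,\qquad\omega_k=\|R(x^k)-d\|+\|r^k\|.$$
Suppose that for some $\xi\ge0$ and all large $k$,
$$\|r^k\|\le\bar\sigma(\omega_k+\omega_{k-1})+\xi. \tag{3.11}$$
Then $\limsup\|x^k/k-d\|\le2\xi$. If $\xi=0$, then $\omega_k=O(q^k)$ and $x^k=\hat x+kd+O(q^k)$ for some $\hat x$.

*Proof.* Let $Z_s=\{w:P_sw=0,\ U_sw=w\}$. For $w\in Z_s$ we have $T_s(x+w)=T_s(x)+w$. If $U_sy+W_s|y|=y$, then $U_sy-y=-W|P_sy|$. Since $Z_s$ is the kernel of the linear mapping $y\mapsto(P_sy,U_sy-y)$, there is a constant $C_3$ such that
$$U_sy+W_s|y|=y\quad\Longrightarrow\quad\operatorname{dist}(y,Z_s)\le C_3\|P_sy\|_\infty. \tag{3.12}$$
Choose $C_\infty$ with $\|\cdot\|_\infty\le C_\infty\|\cdot\|$, and put
$$C_4=L+1+LC_3C_\infty,\qquad\bar\sigma=\frac1{4C_4},\qquad q=\Big(\frac{2L}{2L+1}\Big)^{1/2}.$$

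Let $p$ be as in (2.2). Call $s$ *admissible* if $D_sx^k\ge0$ and $D_s(p+kd)\ge0$ for all large $k$. For such an $s$, the mapping $\hat T=T_s-d$ fixes $p+kd$ for large $k$. Let $\hat V$ be its function from Theorem 3.2. For $w\in Z_s$ and large $k$, the points $z^k=x^k-kw$ satisfy
$$z^{k+1}=\hat Tz^k+(d-w)+r^k,\qquad\hat Tz^k-z^k=R(x^k)-d.$$
Summing (3.5) and using the Lipschitz property, we get for large $M$ and all $N>M$
$$\sum_{k=M}^{N-1}\omega_k\le\hat V(z^M)+(L+1)\sum_{k=M}^{N-1}\|r^k\|+NL\|d-w\|. \tag{3.13}$$
Since $(L+1)\bar\sigma\le1/4$, inserting (3.11) yields
$$\sum_{k=M}^{N-1}\omega_k\le2\hat V(z^M)+\tfrac12\omega_{M-1}+2N\big(L\|d-w\|+(L+1)\xi\big). \tag{3.14}$$

Let $\bar r$ and $\bar\omega$ be the upper means of $\|r^k\|$ and $\omega_k$. The choice $s=0$, $w=0$ in (3.14) shows that $\bar r\le\bar\omega<\infty$. By nonexpansiveness, $\|x^k-p-kd\|\le\|x^0-p\|+\sum_{i<k}\|r^i\|$, so
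$$\limsup\|x^k/k-d\|\le\bar r. \tag{3.15}$$

Now put $s_i=\operatorname{sign}(d_i)$ if $|d_i|>C_\infty\bar r$, and $s_i=0$ otherwise. By (3.15), $s$ is admissible. Since $D_sd\ge0$, Lemma 2.5(i) gives $U_sd+W_s|d|=d$. By (3.12) there is a $w\in Z_s$ with $\|d-w\|\le C_3C_\infty\bar r$. Then (3.13) gives $\bar\omega\le C_4\bar r$, and (3.11) gives
$$\bar r\le2\bar\sigma\bar\omega+\xi\le\bar r/2+\xi.$$
Thus $\bar r\le2\xi$, and the first assertion follows from (3.15).

If $\xi=0$, then $\bar r=0$ and $w=d$. By (3.14) the tails $\Omega_M=\sum_{k\ge M}\omega_k$ are finite, so $\omega_k\to0$. For large $M$, (3.6) and (3.14) give
$$\Omega_{M+1}\le\Omega_M\le2L(\omega_M+\omega_{M-1})=2L(\Omega_{M-1}-\Omega_{M+1}).$$
Hence $\Omega_{M+1}\le q^2\Omega_{M-1}$, and so $\Omega_M=O(q^M)$. Finally, $\|z^{k+1}-z^k\|\le\omega_k$, so $z^k=x^k-kd$ converges at the same rate. □

## 4. The methods and convergence

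We return to AVE (1.1). Nothing is assumed about $b$.

**Assumption 4.1** The matrix $A$ is nonsingular, $\gamma\in(0,2)$, and one of the following holds:

(a) $\|A^{-1}\|_2\le1$ and $G$ is SPD; in this case we put $\nu(y)=(y^{\mathrm T}G^{-1}y)^{1/2}$;

(b) $G=I$, and $\nu$ is an absolute norm with $\nu(A^{-1}y)\le\nu(y)$ for all $y$.

Case (b) includes $\|A^{-1}\|_p\le1$ for any $p\in[1,\infty]$. It also includes $\varrho(|A^{-1}|)<1$, and $\varrho(|A^{-1}|)=1$ with $|A^{-1}|$ irreducible. In these last two situations there is a vector $u>0$ with $|A^{-1}|u\le u$, and one can take $\nu(y)=\max_i|y_i|/u_i$.

Throughout this section let
$$\rho_*=\lambda_{\min}(G),\quad\kappa=\lambda_{\max}(G)/\rho_*,\quad\theta=\gamma/2,\quad\tau=\theta\rho_*,\quad\|x\|=\nu(GAx),$$
$$R(x)=-\tau A^{-1}G^{-1}e(x),\qquad T(x)=x+R(x).$$
This is the mapping of Section 2 with $W=\tau A^{-1}G^{-1}$, $U=I-WA$ and $c=Wb$. Constants now depend only on $A$, $G$, $\gamma$ and $\nu$.

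**Lemma 4.2** Under Assumption 4.1 the pair $(U,W)$ is averaged with respect to $\|\cdot\|$ and $\theta$. The drift $d$ of $T$ and the vector $v=-GAd/\tau$ satisfy
$$Ad=|d|,\qquad v\in e(\mathbb R^n),\qquad\nu(v)=\min_x\nu(e(x)). \tag{4.1}$$
In particular, $d=0$ if and only if $S^*\ne\emptyset$.

*Proof.* Let $D\in\mathcal D$ and $y=(A-D)x$. We must show that $x'=x-\rho_*A^{-1}G^{-1}y$ satisfies $\|x'\|\le\|x\|$. In case (b),
$$\|x'\|=\nu(Dx)\le\nu(x)\le\nu(Ax)=\|x\|.$$
In case (a), $\|Ax-y\|_2=\|Dx\|_2\le\|Ax\|_2$, that is,
$$2(Ax)^{\mathrm T}y\ge\|y\|_2^2 \tag{4.2}$$
(compare Chen *et al.*, 2023, Theorem 2.2). Therefore
$$\|x'\|^2=\|x\|^2-2\rho_*(Ax)^{\mathrm T}y+\rho_*^2\,y^{\mathrm T}G^{-1}y\le\|x\|^2.$$
Since $\|R(x)\|=\tau\nu(e(x))$ and $v=e(p)$, Lemma 2.5(i) gives (4.1). □

For $e(x)\ne0$ put $m(x)=\rho(x)/\rho_*\in[1,\kappa]$ and $x^+=x+m(x)R(x)$. A step of Algorithm 1.1 from a point outside $S^*$ can then be written as
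$$x^{k+1}=(x^k)^++r^k,\qquad r^k=\tfrac12A^{-1}\Theta_k(x^{k+1}),\qquad\|r^k\|\le\chi\alpha_k\|R(x^k)\|, \tag{4.3}$$
where the constant $\chi$ comes from the equivalence of norms.

If $G=I$, then $x^+=Tx$ and Theorem 3.3 applies directly. For general $G$ the mapping $x\mapsto x^+$ need not be nonexpansive. We therefore compare one adaptive step with several steps of $T$, in the spirit of the comparison of difference schemes by Kobayashi (1975).

**Lemma 4.3** Under Assumption 4.1(a) there are constants $\varepsilon_0\le C_5$ with the following property. For all $b$, $x$ and $z$ with $e(x)\ne0$, some integer $j\in[1,\kappa+1]$ satisfies
$$\|x^+-T^jz\|^2\le\|x-z\|^2-\varepsilon_0\|R(x)\|^2+C_5\|R(z)\|^2. \tag{4.4}$$

*Proof.* The norm comes from the inner product $\langle x,y\rangle=x^{\mathrm T}A^{\mathrm T}GAy$. Write $m=m(x)$. By (4.2) and the definition of $\rho$,
$$2\langle x-y,R(x)-R(y)\rangle\le-\tau\|e(x)-e(y)\|_2^2,\qquad m^2\|R(x)\|^2=\theta m\tau\|e(x)\|_2^2. \tag{4.5}$$

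Let $l=\lfloor m\rfloor$ and $z_i=T^iz$. Define weights $\lambda_i=1$ for $0\le i<l$ and $\lambda_l=m-l$, whose sum is $m$. Put
$$\bar z=z+\sum_{i=0}^l\lambda_iR(z_i)=(1-\lambda_l)z_l+\lambda_lz_{l+1}.$$
Let $E$ stand for any quantity bounded in modulus by a constant times $\|R(z)\|(\|R(x)\|+\|R(z)\|)$. Since $\|R(z_i)\|\le\|R(z)\|$ and $\|z_i-z\|\le\kappa\|R(z)\|$ for $i\le l$, (4.5) gives
$$\begin{aligned}\|x^+-\bar z\|^2&=\|x-z\|^2+2\sum_{i=0}^l\lambda_i\langle x-z_i,R(x)-R(z_i)\rangle+m^2\|R(x)\|^2+E\\&\le\|x-z\|^2-m\tau\|e(x)\|_2^2+m^2\|R(x)\|^2+E\\&\le\|x-z\|^2-(\theta^{-1}-1)\|R(x)\|^2+E.\end{aligned}$$
Furthermore,
$$(1-\lambda_l)\|x^+-z_l\|^2+\lambda_l\|x^+-z_{l+1}\|^2=\|x^+-\bar z\|^2+\lambda_l(1-\lambda_l)\|R(z_l)\|^2.$$
So $\|x^+-z_j\|^2\le\|x^+-\bar z\|^2+\|R(z)\|^2$ for $j=l$ or $j=l+1$. Applying Young's inequality to $E$ completes the proof. □

**Lemma 4.4** Under Assumption 4.1(a) there are constants $\varepsilon_1\le1/4$ and $C_6\ge L$ with the following property. For every $b$ there is a $2L$-Lipschitz function $\Phi\ge0$ such that
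$$\Phi(x^+)\le\Phi(x)-2\varepsilon_1\|R(x)\|+C_6\|d\|\qquad\text{whenever }e(x)\ne0. \tag{4.6}$$
If $d=0$, then also $\Phi(x)\le(L+2L^2C_5)\|R(x)\|$ whenever $\|R(x)\|$ is below a positive number that may depend on $b$.

*Proof.* The mapping $T-d$ fixes $p$. Let $V$ be its function from Theorem 3.2. Then $V(Tz)\le V(z)-\|R(z)\|+(L+1)\|d\|$. With $C_6=(\kappa+1)(L+1)$, it follows that
$$V(T^jz)\le V(z)-\|R(z)\|+C_6\|d\|\qquad(1\le j\le\kappa+1). \tag{4.7}$$
Put $\Lambda=LC_5$ and define
$$\psi(x,z)=\big(\|x-z\|^2+\Lambda^2\|R(z)\|^2\big)^{1/2},\qquad\Phi(x)=\min_z\{V(z)+2L\psi(x,z)\}.$$
The minimum exists by coercivity, and $\Phi$ is nonnegative and $2L$-Lipschitz. Taking $z=x$ gives $\Phi(x)\le V(x)+2L\Lambda\|R(x)\|$. Together with (3.6), this proves the last assertion.

Let $e(x)\ne0$, let $z$ be a minimizer, and write $\psi=\psi(x,z)$, which is positive. From
$$V(z)+2L\psi\le V(x)+2L\Lambda\|R(x)\|\le V(z)+L\psi+2L\Lambda\|R(x)\|$$
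and the definition of $\psi$ we obtain $\Lambda\|R(z)\|\le\psi\le2\Lambda\|R(x)\|$. Take $j$ from Lemma 4.3. Using $\|R(T^jz)\|\le\|R(z)\|$ and the concavity of the square root, we get
$$\psi(x^+,T^jz)\le\psi+\frac{C_5\|R(z)\|^2-\varepsilon_0\|R(x)\|^2}{2\psi}\le\psi+\frac{\|R(z)\|}{2L}-\frac{\varepsilon_0\|R(x)\|}{4\Lambda}.$$
Multiply by $2L$ and add (4.7). The terms in $\|R(z)\|$ cancel, and (4.6) follows with $\varepsilon_1=\varepsilon_0/(4C_5)$. □

We can now prove the main result.

**Theorem 4.5** Let Assumption 4.1 hold. There are $\bar\alpha>0$ and $q\in(0,1)$, depending only on $A$, $G$, $\gamma$ and $\nu$, with the following property. Let $b$ and $x^0$ be arbitrary, and let $\{x^k\}$ be generated by Algorithm 1.1 with $\alpha:=\limsup\alpha_k<\bar\alpha$.

(i) If $S^*\ne\emptyset$, then $\|x^k-x^*\|=O(q^k)$ for some $x^*\in S^*$.

(ii) If $S^*=\emptyset$, then the vector $d$ of Lemma 4.2 is nonzero, and there are integers $t_k\in[k,(\kappa+1)k]$, with $t_k=k$ when $G=I$, such that
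$$\limsup_{k\to\infty}\Big\|\frac{x^k}{t_k}-d\Big\|\le\frac{\alpha}{2\bar\alpha}\|d\|. \tag{4.8}$$
In particular, $\liminf\|x^k\|/k\ge\|d\|/2>0$.

*Proof.* If some $x^k$ lies in $S^*$, there is nothing to prove. We may thus assume that (4.3) holds for all $k$.

First let $G=I$, which covers case (b). Put $\bar\alpha=\bar\sigma/\chi$ and take any $\alpha'\in(\alpha,\bar\alpha)$. For large $k$,
$$\|r^k\|\le\chi\alpha'\big(\|R(x^k)-d\|+\|d\|\big),$$
so (3.11) holds with $\xi=\chi\alpha'\|d\|$. If $S^*\ne\emptyset$, then $d=0$ and $\xi=0$, and Theorem 3.3 gives (i). Otherwise it gives $\limsup\|x^k/k-d\|\le2\chi\alpha'\|d\|$. Letting $\alpha'\downarrow\alpha$ and using $\chi\bar\alpha\le1/4$, we obtain (4.8).

Now consider case (a) with $G\neq I$, and put $\bar\alpha=\varepsilon_1/(2\chi C_6)$. Then $2L\|r^k\|\le\varepsilon_1\|R(x^k)\|$ for large $k$. For such $k$, Lemma 4.4 gives
$$\Phi(x^{k+1})\le\Phi(x^k)-\varepsilon_1\|R(x^k)\|+C_6\|d\|. \tag{4.9}$$

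If $S^*\ne\emptyset$, then $d=0$, and (4.9) shows that $R(x^k)\to0$. By the last assertion of Lemma 4.4, eventually $\Phi(x^{k+1})\le q\,\Phi(x^k)$, where $q=1-\varepsilon_1/(L+2L^2C_5)$. Hence $\|R(x^k)\|\le\Phi(x^k)/\varepsilon_1=O(q^k)$, and (4.3) gives $\|x^{k+1}-x^k\|=O(q^k)$. This proves (i).

If $S^*=\emptyset$, then by (4.9) the upper mean of $\|R(x^k)\|$ is at most $C_6\|d\|/\varepsilon_1$. By (4.3), the upper mean of $\|r^k\|$ is therefore at most $\alpha\|d\|/(2\bar\alpha)$.

Set $t_0=0$. Given $t_k$, apply Lemma 4.3 to $x=x^k$ and $z=p+t_kd$, and put $t_{k+1}=t_k+j$. By (2.2), $R(z)=d$ and $T^jz=p+t_{k+1}d$. Thus $h_k=\|x^k-p-t_kd\|$ satisfies
$$h_{k+1}\le\big(h_k^2+C_5\|d\|^2\big)^{1/2}+\|r^k\|.$$
The function $h\mapsto(h^2+C_5\|d\|^2)^{1/2}$ is increasing and 1-Lipschitz on $[0,\infty)$, so by induction
$$h_k\le\big(h_0^2+kC_5\|d\|^2\big)^{1/2}+\sum_{i<k}\|r^i\|.$$
Dividing by $t_k\ge k$ proves (4.8). □

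**Remark 4.6** Theorem 4.5(ii) answers Problem 4.9 of Chen *et al.* (2023) affirmatively for the exact method, and for the inexact method whenever $\limsup\alpha_k<\bar\alpha$. If $\alpha_k\to0$, it also gives $x^k/\|x^k\|\to d/\|d\|$.

In case (a), this direction certifies that there is no solution. Since $A^{\mathrm T}A-I$ is positive semidefinite and $Ad=|d|$, we have $A^{\mathrm T}|d|=d$. Hence
$$|d|^{\mathrm T}e(x)=d^{\mathrm T}x-|d|^{\mathrm T}|x|-b^{\mathrm T}|d|\le-b^{\mathrm T}|d|\qquad\forall\,x.$$
Equality holds at $x=p+td$ for large $t$, where $e(x)=v$. Therefore $b^{\mathrm T}|d|=\tau v^{\mathrm T}G^{-1}v>0$.

When $S^*=\emptyset$, the adaptive step can prevent the residuals from converging, and criterion (1.3) can change the asymptotic speed (Example 5.3). The following variant avoids both effects.

**Algorithm 4.7** [The inexact DRs method with an extrapolated criterion] Choose $x^{-1}=x^0$, $\gamma\in(0,2)$, an SPD matrix $G$ and tolerances $\alpha_k\ge0$. Define $\Theta_k$ by (1.2) with $\rho_k=\lambda_{\min}(G)$. For $k=0,1,\ldots$, find $x^{k+1}$ such that
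$$\|\Theta_k(x^{k+1})\|_2\le\alpha_k\|\Theta_k(2x^k-x^{k-1})\|_2. \tag{4.10}$$

For $G=I$ the step size is that of Algorithm 1.1, and $\Theta_k(x^k)=\gamma e(x^k)$. Both criteria then ask the inner solver to reduce its initial residual by a prescribed factor. The solver starts from $x^k$ in (1.3) and from $2x^k-x^{k-1}$ in (4.10).

**Theorem 4.8** Let Assumption 4.1 hold. There are $\bar\alpha>0$ and $q\in(0,1)$, depending only on $A$, $G$, $\gamma$ and $\nu$, with the following property. For all $b$ and $x^0$, every sequence generated by Algorithm 4.7 with $\limsup\alpha_k<\bar\alpha$ satisfies
$$x^k=\hat x+kd+O(q^k),\qquad e(x^k)=v+O(q^k)$$
for some $\hat x\in\mathbb R^n$, where $d$ and the least residual $v$ are as in Lemma 4.2. If $S^*\ne\emptyset$, then $d=v=0$ and $\hat x\in S^*$.

*Proof.* Here $\frac12A^{-1}\Theta_k(x)=x-T(x^k)$. Let $r^k=x^{k+1}-T(x^k)$, and define $\omega_k$ as in Theorem 3.3. For $k\ge1$,
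$$2x^k-x^{k-1}-T(x^k)=\big(R(x^{k-1})-d\big)+r^{k-1}-\big(R(x^k)-d\big).$$
By (4.10) and the equivalence of norms, $\|r^k\|\le\chi'\alpha_k(\omega_k+\omega_{k-1})$ with a constant $\chi'$. Put $\bar\alpha=\bar\sigma/\chi'$ and apply Theorem 3.3 with $\xi=0$. The assertion on residuals follows from $e(x^k)-v=-GA(R(x^k)-d)/\tau$. □

For $\alpha_k\equiv0$, Theorem 4.8 follows from Ishikawa (1976) and Lins (2022), apart from the uniformity of $q$. Its new content is the inexact case.

## 5. Examples

Three examples, all of which can be checked by hand, show the role of the hypotheses.

**Example 5.1** Let $A=\left[\begin{smallmatrix}1&0\\-1&2\end{smallmatrix}\right]$, so that $A^{-1}=\left[\begin{smallmatrix}1&0\\1/2&1/2\end{smallmatrix}\right]$. AVE (1.1) is solvable exactly when $b_1\le0$. Since $\|A^{-1}\|_\infty=1$, Theorems 4.5 and 4.8 apply with $G=I$. However, the first column shows that $\|BA^{-1}B^{-1}\|_2>1$ for every positive diagonal $B$. Thus case (b) cannot be reduced to the Euclidean condition by diagonal scaling.

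The condition in case (b) cannot be replaced by $\varrho(|A^{-1}|)\le1$. Take $A^{-1}=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$, $b=0$ and $G=I$. Starting from $(1,0)^{\mathrm T}$, the exact method produces $x^k=(1,k\gamma/2)^{\mathrm T}$, although $0\in S^*$.

**Example 5.2** The threshold in Theorem 4.5(ii) must depend on $A$, even among orthogonal $3\times3$ matrices. Let $G=I$ and identify $\mathbb R^2$ with $\mathbb C$. Let $Q$ be the rotation through an angle $\varphi\in(0,\pi)$, and put
$$\epsilon=|1-\mathrm e^{\mathrm i\varphi}|,\qquad z=1-\theta+\theta\mathrm e^{\mathrm i\varphi},\qquad y=\epsilon^{-2}(1,1)^{\mathrm T}.$$
Take $A=\operatorname{diag}(Q^{-1},1)$ and $b=((Q^{-1}-I)y,\,1)$. The third equation is $x_3-|x_3|=1$, so $S^*=\emptyset$.

Consider the bounded nonnegative sequence
$$x^k=(y+w^k,\,0),\qquad w^k=\epsilon^{-2}(z/|z|)^k.$$
We have $e(x^k)=((Q^{-1}-I)w^k,-1)$, so $\|e(x^k)\|_2\ge1/\epsilon$. Also $T(x^k)=(y+zw^k,\theta)$. Since $1-|z|\le1-|z|^2=\theta(1-\theta)\epsilon^2$,
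$$\|\Theta_k(x^{k+1})\|_2=2\big((1-|z|)^2\epsilon^{-4}+\theta^2\big)^{1/2}<3.$$
Thus (1.3) holds with $\alpha_k\equiv3\epsilon$, which can be made arbitrarily small. In particular, if $\mu$ in (1.4) is assigned any value independent of $A$, the inexact method can stay bounded on an unsolvable AVE.

**Example 5.3** Neither modification in Algorithm 4.7 can be dropped from Theorem 4.8.

For the step size, take $A=\operatorname{diag}(1,2)$, $b=(1,1)^{\mathrm T}$, $G=\operatorname{diag}(1,1/36)$ and $\gamma=1$. Starting from $(0,4/3)^{\mathrm T}$, the exact Algorithm 1.1 has $\rho_k\equiv2/9$ and
$$x^k=\big(k/9,\ 1+(-1)^k/3\big)^{\mathrm T},\qquad e(x^k)=\big(-1,\ (-1)^k/3\big)^{\mathrm T}.$$
The residuals do not converge.

For the criterion, take the scalar equation $x-|x|=1$ with $G=1$, so that $d=\gamma/2$. For any $\alpha>0$, the sequence $x^k=k(\gamma+\alpha)/2$ satisfies (1.3) with $\alpha_k\equiv\alpha$, and $x^k/k-d=\alpha/2$. This also shows that the order $\alpha$ in (4.8) cannot be improved.

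## 6. Conclusions

Suppose that $\|A^{-1}\|_2\le1$, or that $G=I$ and $A^{-1}$ is nonexpansive in an absolute norm. For tolerances below a threshold independent of $b$ and $x^0$, the inexact DRs method converges R-linearly on solvable equations and tends to infinity at linear speed on unsolvable ones. With a constant step and the extrapolated criterion, the residuals converge R-linearly to a least residual in both cases. The proofs rest on a Lyapunov function whose Lipschitz constant is the same for all right-hand sides.

Our argument gives no usable numerical value for $\bar\alpha$ or $q$, and we do not claim that $\bar\alpha$ exceeds the bound (1.4) on a given solvable instance. Finding explicit estimates for these constants remains open.
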